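# A hyperbolic saddle can be uniformly globally weakly attractive

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium is globally weakly attractive if every trajectory comes arbitrarily close to it. For linear systems the uniform version of this property implies exponential stability. We show that this criterion does not pass to the linearization of a nonlinear system. We construct a forward complete polynomial differential equation on $\mathbb R^3$ whose origin is a hyperbolic saddle, although every trajectory starting in the ball of radius $R$ enters the $\varepsilon$-ball within time $O(\log((2+R)/\varepsilon))$. Up to time $T$, each trajectory spends only time $O(\log T)$ outside any fixed neighborhood of the saddle. Among forward complete $C^1$ equations with a globally weakly attractive hyperbolic saddle, the dimension and the dependence on $\varepsilon$ and on $T$ are optimal. This yields a sharp integral criterion for global asymptotic stability of hyperbolic equilibria.

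## 1. Introduction

It is often easier to show that the trajectories of a system visit every neighborhood of an equilibrium than to show that they converge to it. This property, weak attractivity, goes back to Bhatia [1, 2] and underlies the characterizations of input-to-state stability in [12]. It is therefore useful to know how much stability it enforces.

Mironchenko [7] proved that a robustly forward complete system with a bounded uniformly globally weakly attractive set is practically uniformly globally asymptotically stable (pUGAS). If the set is also uniformly stable, it is uniformly globally asymptotically stable (UGAS). For the origin of a linear system, the stability assumption is redundant [7, Proposition 5.1].

One may hope that it is redundant for every hyperbolic equilibrium, at least if the visits occur quickly. The classical unstable attractors, such as Vinograd's [14], are consistent with this hope, since a hyperbolic equilibrium to which all trajectories *converge* is stable.

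In this paper *we construct a polynomial vector field on $\mathbb R^3$ with a hyperbolic saddle which is uniformly globally weakly attractive, with logarithmic hitting times*. The Dirac mass at the saddle is the only invariant probability measure of this system.

*We also prove matching lower bounds for forward complete $C^1$ equations.* No such saddle exists in dimension one or two. If a globally weakly attractive equilibrium has an unstable eigenvalue, then almost every trajectory spends time at least of order $\log T$ away from it. A non-coercive Lyapunov function bounds the integral $\int_0^T\alpha(|\phi(t,z)|)\,dt$ independently of $T$ [7, 8]. *For a hyperbolic equilibrium, we show that growth $o(\log T)$ of this integral still implies UGAS, whereas growth $O(\log T)$ does not.*

The closest earlier examples come from ergodic theory. A saddle can govern the time averages of many trajectories, as in the figure-eight attractor, certain Cherry flows [10] and the surface diffeomorphisms of [3]. For obstructions in the generic case see [3, 11]. In these examples other trajectories stay away from the saddle, for instance the equilibria inside the two lobes of the eight. Saghin, Sun and Vargas [9] constructed transitive flows on surfaces whose only ergodic measures are Dirac masses at hyperbolic equilibria. A surface carrying such a flow is not contractible, so it cannot be the global attractor of a flow on $\mathbb R^n$. Our task is to control *every* trajectory in Euclidean space. To our knowledge, no such example was known even in the smooth class.

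The construction uses familiar tools. We modify a flow inside a flow box, as in the theory of plugs [15], to create a homoclinic loop with degeneracies of orbit-flip and inclination-flip type, see [4]. Smooth linearization with parameters [5, 13] then allows us to make the field polynomial.

### 1.1. Notation

The Euclidean norm is $|\cdot|$, and $a^+:=\max\{a,0\}$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are as in [7]. The letters $c,C$ denote positive constants which may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Smooth means $C^\infty$.

## 2. Preliminaries

We consider forward complete equations
$$\dot z=f(z),\qquad f\in C^1(\mathbb R^n,\mathbb R^n),\qquad f(0)=0,\tag{2.1}$$
with solutions $\phi(t,z)$. The origin is *hyperbolic* if $Df(0)$ has no eigenvalue on the imaginary axis. Its *unstable dimension* $u$ is the number of eigenvalues with positive real part, counted with multiplicity.

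**Definition 2.1.** The origin of (2.1) is

1. *globally weakly attractive* if $\inf_{t\ge0}|\phi(t,z)|=0$ for all $z$;
2. *uniformly globally weakly attractive* if for all $\varepsilon,R>0$ there is $\tau(\varepsilon,R)$ such that $\min_{0\le t\le\tau(\varepsilon,R)}|\phi(t,z)|\le\varepsilon$ whenever $|z|\le R$;
3. *pUGAS* if $|\phi(t,z)|\le\beta(|z|,t)+d$ for some $\beta\in\mathcal{KL}$, some $d\ge0$ and all $z$, $t\ge0$, and *UGAS* if one can take $d=0$.

The time spent away from the origin is measured by
$$N(z,\varepsilon,T):=\operatorname{meas}\{t\in[0,T]:|\phi(t,z)|>\varepsilon\}.$$

We use two known results. The first is contained in [7, Proposition 5.3, Corollary 5.6, Theorem 4.2].

**Proposition 2.2.** *If the origin of (2.1) is globally weakly attractive, then it is uniformly globally weakly attractive and pUGAS. If it is also Lyapunov stable, then it is UGAS.*

The second is Sternberg's theorem with parameters, see [5] and also [13].

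**Theorem 2.3.** *Let $f_p(z)$ be a vector field which is smooth in $(z,p)$ near $(0,0)\in\mathbb R^n\times\mathbb R^d$, with $f_p(0)=0$ and $Df_p(0)=A$. Suppose that $A$ is hyperbolic and that its eigenvalues satisfy no relation $\lambda_i=\sum_jm_j\lambda_j$ with integers $m_j\ge0$, $\sum_j m_j\ge2$. Then for every finite $k$ there are local diffeomorphisms $H_p$, of class $C^k$ in $(z,p)$ near $(0,0)$, which fix the origin and transform $f_p$ into $z\mapsto Az$.*

The usual formulation gives a linear field depending on $p$. Composing with $DH_p(0)^{-1}$ gives the version above.

## 3. A globally weakly attractive saddle

Fix numbers $0<\rho<1/2$ and $\kappa>4$ such that $1,\rho,\kappa$ are linearly independent over $\mathbb Q$. Put $A:=\operatorname{diag}(1,\rho,-\kappa)$. Our main result is the following.

**Theorem 3.1.** *There are a polynomial vector field $f$ on $\mathbb R^3$ and constants $c,C,R_0>0$ such that $f(0)=0$, $Df(0)=A$,*
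$$z\cdot f(z)\le-c|z|^2\qquad\text{for }|z|\ge R_0,\tag{3.1}$$
*and for all $z\in\mathbb R^3$, $\varepsilon\in(0,1]$ and $T\ge0$,*
$$N(z,\varepsilon,T)\le C\log(2+|z|)+CL\log\Big(2+\frac TL\Big),\qquad L:=\log\frac2\varepsilon.\tag{3.2}$$
*Moreover:*

1. *the origin is uniformly globally weakly attractive, with $\tau(\varepsilon,R)=C\log\frac{2+R}{\varepsilon}$ for $\varepsilon\le1$;*
2. *$\int_0^T|\phi(t,z)|\,dt\le C\big(|z|+\log(2+T)\big)$ for all $z$ and $T\ge0$;*
3. *the Dirac mass at the origin is the only invariant probability measure.*

We begin with a saddle whose unstable manifold spirals onto a stable periodic orbit. We then divert this orbit into the stable manifold of the saddle, turning it into a homoclinic loop. The difficulty is to do so without creating another compact invariant set that avoids the saddle.

Section 3.1 gives a criterion for (3.2) which persists under perturbations satisfying three scalar equations. Section 3.2 constructs a smooth field meeting the criterion, and Section 3.3 solves the three equations among polynomial fields.

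### 3.1. Cusp loops

Write $z=(x,y)\in\mathbb R^2\times\mathbb R$. For $x\ne0$ introduce smooth coordinates $r>0$, $\theta\in\mathbb R/2\pi\mathbb Z$ by
$$x=(r\cos\theta,\ r^\rho\sin\theta),$$
and put $r(0):=0$. The field $Az$ becomes $\dot r=r$, $\dot\theta=0$, $\dot y=-\kappa y$. For $r\le1$ we have $r\le|x|\le r^\rho$. For $x_1>0$,
$$r=\frac{x_1}{\cos\theta},\qquad\frac{\sin\theta}{\cos^\rho\theta}=\frac{x_2}{x_1^\rho}.\tag{3.3}$$
In particular,
$$0<x_1\le1,\quad x_2\asymp x_1^2\quad\Longrightarrow\quad r\asymp x_1,\quad\theta\asymp x_1^{2-\rho}.\tag{3.4}$$

Let $Q:=\{|x|\le1,\ |y|\le1\}$. Points of its *top* $\{|x|<1,\ y=1\}$ are labeled by $x$. Points of its *side* $\{|x|=1\}$ are labeled by $(a,b)=(\theta,y)$, with $|a|\le\pi$. Under the linear flow, a trajectory entering the top at $x\ne0$ leaves $Q$ at $(\theta(x),r(x)^\kappa)$ after time $\log(1/r(x))$.

**Definition 3.2.** A $C^3$ vector field has a *cusp loop* if the following conditions hold.

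- It equals $Az$ near $Q$.
- The trajectory of $(1,0,0)$ first returns to $Q$ at $(0,0,1)$.
- The transition map $G=(G_1,G_2)$ along this arc, from the side to the top, satisfies
$$\partial_aG_1(0)>0,\quad\partial_aG_2(0)=0,\quad\partial_a^2G_2(0)>0,\quad\partial_bG_2(0)<0.\tag{3.5}$$

In this case put
$$p:=\partial_aG_1(0),\qquad\beta:=\frac{\partial_a^2G_2(0)}{2p^2},\qquad\Pi(x):=G\big(\theta(x),r(x)^\kappa\big).$$
A point is *captured* if its trajectory passes through a top point whose iterates under $\Pi$ are all defined and tend to $0$, with $x_1>0$ and $x_2/x_1^2\to\beta$.

**Proposition 3.3.** *Let $f_0$ have a cusp loop, and let $K\supset Q$ be compact and forward invariant. Assume that every trajectory from $K$ comes arbitrarily close to $0$, and that every side point $(a,0)$ with $a\ne0$ is captured.*

*Then every field $f$ which has a cusp loop and is sufficiently $C^3$-close to $f_0$ on a fixed neighborhood of $K$ satisfies*
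$$N(z,\varepsilon,T)\le CL\log(2+T/L)\qquad(z\in K,\ 0<\varepsilon\le1,\ T\ge0).$$

*Proof.* **Step 1: the transition map.** The maps $G$ of the fields under consideration are $C^3$-close to that of $f_0$ on a fixed small neighborhood $U$ of $(0,0)$. For $(a,b)\in U$ and $x=G(a,b)$, Taylor's formula gives
$$x_1=pa+O(a^2+|b|),\qquad x_2=\beta p^2a^2+O(|a|^3)-e(a,b)\,b,\tag{3.6}$$
where $c\le e\le C$. All constants are uniform in $f$. After shrinking $U$, the first formula yields $a^2\le C(x_1^2+b^2)$ and
$$x_1\le C(a^++|b|).\tag{3.7}$$
For $b\ge0$ the second formula gives $x_2\le Cx_1^2+Cb^2-cb$. Shrinking $U$ again, we obtain
$$b\ge0\quad\Longrightarrow\quad x_2\le Cx_1^2.\tag{3.8}$$

**Step 2: an invariant cusp.** Let $\beta_0$ be the value of $\beta$ for $f_0$. Consider the open subset
$$\mathcal C:=\{0<x_1<\delta,\ \beta_0/2<x_2/x_1^2<2\beta_0\}$$
of the top. For $x\in\mathcal C$, (3.4) shows that the exit point has $a\asymp x_1^{2-\rho}$ and $b\asymp x_1^\kappa$. Since $\kappa>4$, we have $b=o(a^2)$ as $x_1\to0$. By (3.6), the point $x'=\Pi(x)$ satisfies
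$$x_1'=pa(1+o(1)),\qquad x_2'=\beta p^2a^2(1+o(1)).$$
As $2-\rho>3/2$, we can fix $\delta$ such that, for all $f$ near $f_0$,
$$x\in\mathcal C\quad\Longrightarrow\quad r(x)\le\tfrac12,\quad\Pi(x)\in\mathcal C,\quad r(\Pi(x))\le r(x)^{3/2}.\tag{3.9}$$

Captured trajectories of $f_0$ pass through $\mathcal C$. Since $\mathcal C$ is relatively open and transversal to the flow, compactness gives the following fact.

(O) If all $f_0$-trajectories from a compact subset of the side pass through $\mathcal C$, then the same holds, within a bounded time, for nearby initial points and nearby fields.

**Step 3: exits away from the loop.** Define subsets of the side by
$$E:=\{\eta\le|a|\le\pi,\ |b|\le\eta^3\},\qquad V:=\{|a|<\eta,\ |b|\le\eta^3\}.$$
We claim that for all small $\eta$, every $f_0$-trajectory from $E$ passes through $\mathcal C$.

By (O), this holds for $\{\pi/2\le|a|\le\pi,\ |b|\le\eta_0\}$ with some $\eta_0>0$. Choose $a_0>0$ small, and let $0<|a|\le a_0$, $|b|\le|a|^3$.

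- If $a>0$, then $G(a,b)\in\mathcal C$ by (3.6).
- If $a<0$, then $G_1(a,b)<0$. The next exit $(a',b')$ has $|a'|>\pi/2$ and $0<b'\le(Ca_0)^\kappa\le\eta_0$.

Applying (O) to the arc $\{a_0\le|a|\le\pi,\ b=0\}$ proves the claim.

**Step 4: exits near the loop.** For small $\eta$ we have $V\subset U$. On $G(V)$ we then have $r\le C\eta\le1/2$ and $r^\kappa\le\eta^3$. Thus a trajectory leaving through $V$ returns to the top in bounded time, and then either converges to $0$ or leaves through $E\cup V$.

Suppose that it leaves through $V$ three times in succession, the first time with $b\ge0$. Let $x,x'$ be the two intermediate entry points, and let $r=r(x)$. By (3.8),
$$r^\rho\sin\theta(x)=x_2\le Cx_1^2\le Cr^2,$$
so $\theta(x)^+\le Cr^{2-\rho}$. Since $|\theta(x')|<\eta$, (3.3) and (3.7) give, for small $\eta$,
$$r(x')\le2x_1'\le C(r^{2-\rho}+r^\kappa)\le r^{3/2}.\tag{3.10}$$

**Step 5: counting time.** Fix $\eta$ as in Steps 3 and 4. For $f$ sufficiently close to $f_0$, all trajectories from $E$ reach $\mathcal C$ in bounded time. By compactness, all trajectories from $K$ also reach the open set $\{|x|<1,\ |y|<\eta^3\}$ in bounded time. From there they converge to $0$ or leave $Q$ through $E\cup V$.

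Call a *run* a finite or infinite sequence of consecutive passages through $Q$ whose durations satisfy $t_1\ge\log2$ and $t_{i+1}\ge\frac32t_i$, each followed by an excursion of bounded duration. By (3.9) and (3.10), every trajectory from $K$ consists of

- a bounded number of intervals of bounded length,
- at most three individual passages through $Q$, the last possibly infinite, and
- at most two runs, one with exits in $V$ and one with entries in $\mathcal C$.

At time $s$ of a passage of duration $t\le\infty$ we have $|y|\le e^{-\kappa s}$ and $|x|\le e^{-\rho(t-s)}$. The passage therefore contributes at most $\min\{t,CL\}$ to $N$. In a run, a passage and its excursion contribute at most $C\min\{t_i,L\}$.

The terms with $t_i\le L$ sum to at most $CL$. There are at most $C\log(2+T/L)$ terms with $L<t_i\le T$. At most one passage with $t_i>T$ begins before time $T$. Adding these contributions proves the proposition. ∎

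### 3.2. A smooth model

**Proposition 3.4.** *There is a smooth family $f_\mu$ of vector fields on $\mathbb R^3$, defined for small $\mu\in\mathbb R^3$, with the following properties.*

1. *Each $f_\mu$ equals $Az$ near $Q$ and satisfies (3.1), with constants independent of $\mu$.*
2. *The field $f_0$ has a cusp loop. If $G$ is its transition map, then the transition map of $f_\mu$ is $(G_1+\mu_1,\ G_2+\mu_2+\mu_3G_1)$.*
3. *For $f_0$ the origin is globally weakly attractive, and every side point $(a,0)$ with $a\ne0$ is captured.*

*Proof.* **Step 1: a planar flow.** Choose a smooth function $h$, positive on $(0,5)$, with $h(r)=r$ for $r\le2$ and $h(r)=5-r$ for $r\ge4$. Choose a smooth $\omega$ with values in $[0,1]$ which is positive exactly on $(2,9)$. The equations
$$\dot r=h(r),\qquad\dot\theta=-\omega(r)$$
define a smooth field $F$ on $\mathbb R^2$, equal to $(x_1,\rho x_2)$ for $r\le2$. All its nonzero trajectories approach the cycle $r=5$.

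For $r<5$ let $\Theta(r):=\int_0^r\omega/h$. Then $\theta+\Theta(r)$ is constant along trajectories, and $\Theta$ maps $(2,5)$ diffeomorphically onto $(0,\infty)$. Define $r_1<r_2<r_3<r_*$ and $\sigma$ by
$$\Theta(r_1)=\tfrac\pi8,\quad\Theta(r_2)=\tfrac\pi4,\quad\Theta(r_3)=\tfrac\pi2,\quad\Theta(r_*)=\pi,\qquad\sigma(a):=\Theta^{-1}(\pi+a)-r_*.$$
The function $\sigma$ is smooth on $[-\pi/2,\pi/2]$, with $\sigma(0)=0$ and $\sigma'>0$.

**Step 2: a surface.** Choose a smooth $\chi(r)\in[0,1]$ which equals $1$ for $r\le r_1$ and vanishes exactly for $r\ge r_2$. Put
$$g:=\chi(r)+(1-\chi(r))(\pi-\theta).$$
On $\{r_1\le r\le8,\ \pi/2\le\theta\le\pi\}$ we have $g\ge0$. Equality holds only if $\theta=\pi$ and $r\ge r_2$, and there the derivative of $g$ along $F$ is $\dot g=\omega>0$. By compactness there are $k_0\ge\kappa$ and $\gamma\in(0,\pi/4)$ such that
$$k_0g+\dot g>0\qquad\text{for }r_1\le r\le8,\quad\pi/2\le\theta\le\pi+\gamma.\tag{3.11}$$
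Let
$$S:=\{0<r<8,\ \pi/2<\theta<\pi+\gamma\},\qquad\Omega:=S\cup\{r<2\}.$$
The function $g$ is smooth on $\Omega$, satisfies $|g|\le2$, and equals $1$ where $r\le r_1$. Let $\Sigma$ be its graph over $\Omega$. We label points of $\Sigma$ by $x$. Note that $\Sigma$ contains the top of $Q$.

Put $s_0:=\sigma(-\pi/2)=r_3-r_*$ and $s_1:=7-r_*<5$. For $(s,w)$ near $[s_0,s_1]\times\{0\}$, let $\iota_0(s,w)$ be the point with angle $\pi-w$ on the local $F$-trajectory through $(r,\theta)=(r_*+s,\pi)$. On a thin neighborhood of the segment, $\iota_0$ is an embedding into $S$, and
$$g(\iota_0(s,w))=w.$$
At $w=0$ we have $\partial_s\iota_0=(-1,0)$, and the second component of $\partial_w\iota_0$ is positive. Hence $\det D\iota_0<0$.

**Step 3: a diffeomorphism of the surface.** By (3.3) we can fix $\lambda\in(0,1/20)$ such that
$$0<x_1\le5\lambda,\quad0<x_2\le2x_1^2\quad\Longrightarrow\quad0<\lambda\sigma(\theta(x))\le x_1/2.\tag{3.12}$$
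We construct a diffeomorphism $\Phi$ of $\Omega$, joined to the identity by a compactly supported isotopy, such that
$$\Phi(\iota_0(s,w))=(\lambda s,\ \lambda^2s^2-w)\qquad\text{near }[0,s_1]\times\{0\},\tag{3.13}$$
$$g(x)=0,\quad r(x)<r_*\quad\Longrightarrow\quad\Phi(x)\in S.\tag{3.14}$$

Choose a smooth embedded arc $\ell:[s_0,s_1]\to\Omega$ as follows. Initially $\ell(s)=\iota_0(s,0)$, so the arc runs outward along the negative $x_1$-axis. It then enters the open second quadrant, turns around there, and joins the left branch of the parabola $x_2=x_1^2$. From some negative value of $s$ onward, $\ell(s)=(\lambda s,\lambda^2s^2)$. Thus $\ell(s)\in S$ for $s<0$, and $g(\ell(s))>0$ once the arc has left the negative axis.

Both $\iota_0$ and the right-hand side of (3.13) have negative Jacobian determinant. Along the middle of the arc use the map $\ell(s)+w\,\mathbf n(s)$, where the normal $\mathbf n$ is chosen with $\det(\ell',\mathbf n)<0$. Glue these three maps by a partition of unity in $s$. The inequality $\det(\ell',\cdot)<0$ is preserved by convex combinations. We therefore obtain an embedding $\iota_1$ of a neighborhood of $[s_0,s_1]\times\{0\}$ which extends $\ell$, equals $\iota_0$ near $(s_0,0)$, and equals the right-hand side of (3.13) near $[0,s_1]\times\{0\}$.

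For small $\delta>0$ let $v:=-\psi(s)\xi(w)\partial_s$. Here $\psi\ge0$ is smooth and positive exactly on $(s_0,s_1+\delta)$, and $\xi$ is a cutoff supported in $(-\delta,\delta)$ and equal to $1$ near $0$. Let $v_j$ be the image of $v$ under $\iota_j$, extended by zero. For large $t$, the time-$t$ map of $v$ carries a neighborhood of $[s_0,s_1]\times\{0\}$ into the set where $\iota_0=\iota_1$. Hence
$$\Phi:=\exp(-tv_1)\circ\exp(tv_0)$$
satisfies $\Phi\circ\iota_0=\iota_1$ near that segment. This proves (3.13), and (3.14) for $r\ge r_3$.

For $s>s_0$ both arcs $\iota_j(s,0)$ avoid the compact set $Y:=\{x\in\overline\Omega:g=0,\ r\le r_3\}$. Near $(s_0,0)$, the point $\iota_0(s,w)=\iota_1(s,w)$ lies in $Y$ only if $s\le s_0$. So for small $\delta$ both $v_j$ vanish on $Y$. Thus $\Phi$ fixes $Y\cap\Omega\subset S$, which completes (3.14).

**Step 4: choice of constants.** Fix $0<\eta<\min\{1/2,\ |s_0|,\ \sigma(\pi/2)\}$ such that (3.13) holds on $[-\eta,s_1]\times[-\eta,\eta]$. Put
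$$\mathcal C_0:=\{0<x_1\le5\lambda,\ |x_2-x_1^2|\le x_1^2/2\}.$$
Choose $0<m<\min\{\gamma,\ \lambda^2\eta^2/2\}$ so small that $[s_0,s_1]\times[-m,m]$ lies in the domain of $\iota_0$ and the following two conditions hold.

(M1) For $x\in\mathcal C_0$, the quotient $m\,r(x)^\kappa/(\lambda\sigma(\theta(x)))^2$ is at most $1/2$.

(M2) If $x\in\Omega$, $r(x)\le6$ and $|g(x)|\le m$, then either $\Phi(x)\in S$, or $x=\iota_0(s,w)$ with $-\eta<s<s_1$ and $|w|\le m$.

By (3.4), the quotient in (M1) is at most $Cm\,x_1^{\kappa-4+2\rho}$. So (M1) holds for small $m$, and the quotient tends to zero as $x_1\to0$.

For (M2), points outside $\operatorname{supp}\Phi$ with $|g|<1$ lie in $S$ and are fixed. By (3.14), the compact set $\operatorname{supp}\Phi\cap\{r\le6,\ g=0\}$ is covered by the open sets $\Phi^{-1}(S)$ and $\iota_0((-\eta,s_1)\times(-\eta,\eta))$. Hence (M2) also holds for small $m$.

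**Step 5: the vertical dynamics.** Let $f_*(x,y):=(F(x),-k(x)y)$, where $k\ge\kappa$ is smooth, equals $\kappa$ for $r\le2$, and equals $k_0$ on $\Omega\cap\{r\ge r_1\}$. We are free to enlarge $k$ in the interiors of
$$Z_1:=\{2\le r\le r_1\},\qquad Z_2:=\{r_2\le r\le9,\ -\pi/2\le\theta\le0\}.$$
We do so in such a way that $\int(k-\kappa)\,dt\ge\log(2/m)$ along every $F$-trajectory crossing $Z_1$, and along every one crossing $Z_2$ within $r_3\le r\le8$. After such a crossing, a trajectory with $|y(0)|\le2$ satisfies
$$|y(t)|\le me^{-\kappa t}.\tag{3.15}$$

By (3.11), $kg+\dot g>0$ on $\Omega$. While $x(t)\in\Omega$, the function $g\,e^{\int k}$ therefore has positive derivative, whereas $y\,e^{\int k}$ is constant. So $f_*$ is transversal to $\Sigma$, and each visit of $x(t)$ to $\Omega$ contains at most one *hit*, that is, one intersection with $\Sigma$.

During a complete crossing of $S$ at $r\ge r_2$, the function $g$ runs from $-\gamma$ to $\pi/2$. Such a crossing contains a hit whenever $|y|\le m$. In particular, every trajectory of $f_*$ with $x\ne0$ hits $\Sigma$. We need three facts about the next hit.

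**(a)** *Starting on $\Sigma$ with $x\in S$, the next hit is $\iota_0(s,w)$ with $\sigma(\pi/2)\le s<s_1$ and $|w|\le m$.*

Indeed, $x(t)$ leaves $\Omega$ at $\theta=\pi/2$, crosses $Z_2$ within $r_3\le r\le8$, and reenters $\Omega$ at the lifted angle $-\pi+\gamma$. By (3.15), the ensuing crossing of $S$ contains a hit. At the angle $-\pi$, either $\Theta(r)\ge3\pi/2$ or $r\ge5$. Finally, reentry takes time at least $\pi$, so from then on $r\le5+3e^{-\pi}<6$.

**(b)** *Starting on $\Sigma$ with $x\ne0$, the next hit has $r<6$ and $|g|\le m$.*

For $x\in S$ this was just shown. If $r<2$, then $y(t)<1$ for $t>0$. So no hit occurs before $Z_1$ has been crossed, and (3.15) applies. Also, $r$ stays below $5$.

**(c)** *Starting at $0<r\le1$, $|\theta|<\pi/2$, $|y|\le1$, the next hit is $\iota_0(\sigma(\theta),w)$, where $|w|\le mr^\kappa$ and $w$ has the sign of $y$.*

Here $x(t)$ leaves $\{r<2\}$ without a hit at positive time. It enters $S$ when $\Theta=\pi+\theta-\gamma>\pi/4$, and reaches the negative axis when $\Theta=\pi+\theta$. The bound on $w$ follows from (3.15), since the elapsed time exceeds $\log(1/r)$.

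**Step 6: inserting $\Phi$ into the flow.** Let
$$T_\mu(x):=x+\zeta(x)(\mu_1,\ \mu_2+\mu_3x_1),$$
where $\zeta$ is a cutoff supported in $\{|x|<1\}$ and equal to $1$ near $0$. For small $\mu$, the map $T_\mu\circ\Phi$ is joined to the identity by an isotopy depending smoothly on $\mu$. These isotopies are supported in a fixed open set $\Omega'$ with compact closure in $\Omega$.

For small $t_0\in(0,\log2)$, the flow of $f_*$ from $\Sigma$ defines a flow box $\Omega'\times[-t_0,0]$ which meets $\Sigma$ only at $t=0$. In this box $f_*=\partial_t$. Parametrize the isotopy by $t\in[-t_0,0]$, making it stationary near both ends, and add its generating field to $\partial_t$. This defines $f_\mu$.

Outside the box, $f_\mu=f_*$. A trajectory entering the box which would have hit $\Sigma$ at $x$ now arrives at $T_\mu(\Phi(x))$. We continue to call $x$ the hit.

Points of the box with $t<0$ and $r\le1$ have $y>1$. So the modification has compact support disjoint from $Q$. For $r\ge9$ we have $x\cdot F(x)\le-\frac49\rho|x|^2$, and $k\ge\kappa$ everywhere. This proves assertion 1.

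By (c) and (3.13), the transition map of $f_0$ is
$$G(a,b)=\big(\lambda\sigma(a),\ \lambda^2\sigma(a)^2-b\,e(a,b)\big).$$
Here $e=\exp(-\int k\,dt)$, with the integral taken along the $f_*$-trajectory up to the hit, is smooth and positive. Thus $f_0$ has a cusp loop with $\beta=1$. The transition map of $f_\mu$ is $T_\mu\circ G$, which proves assertion 2.

**Step 7: the trajectories of $f_0$.** By (c) and (3.13), a trajectory from $x\in\mathcal C_0$ next arrives on $\Sigma$ at
$$x'=(\lambda s,\ \lambda^2s^2-w),\qquad s=\sigma(\theta(x)),\quad0<w\le m\,r(x)^\kappa.$$
By (3.12) and (M1), $x'\in\mathcal C_0$ and $x_1'\le x_1/2$. Along the iterates the quotient in (M1) tends to zero, so $x_2/x_1^2\to1$. Hence all points of $\mathcal C_0$ are captured.

Since $m<\lambda^2\eta^2/2$, the map $\Phi$ sends every hit $\iota_0(s,w)$ with $\eta\le s\le s_1$ and $|w|\le m$ into $\mathcal C_0$. By (a), all points of $\Sigma$ over $S$ are therefore captured.

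Consider a side point $(a,0)$ with $a\ne0$. Its first hit has $g=0$ and $r<5$. If $r<r_*$, then (3.14) applies. Otherwise the hit is $\iota_0(s,0)$ with $s\ge0$. Conservation of $\theta+\Theta$ shows that $s=0$ would force $a=0$. So $s>0$, and $\Phi$ sends the hit into $\mathcal C_0$. In both cases the point is captured.

Finally, consider any trajectory which is not captured and does not converge to $0$. It has infinitely many hits. By (b), (M2) and the preceding paragraphs, its hits with index $i\ge2$ have the form $\iota_0(s_i,w_i)$ with $|s_i|<\eta$ and $|w_i|\le m$. The corresponding arrival points
$$x^{(i)}=(\lambda s_i,\ \lambda^2s_i^2-w_i)$$
are nonzero points of the top of $Q$. Conservation of $\theta+\Theta$ gives
$$\theta(x^{(i)})=\sigma^{-1}(s_{i+1})\in(-\pi/2,\pi/2).$$
Hence $x_1^{(i)}>0$, that is, $s_i>0$ for all $i\ge2$. This in turn gives $\theta(x^{(i)})>0$. By (c), $w_i>0$ for $i\ge3$. For these indices we thus have $0<x_2^{(i)}\le(x_1^{(i)})^2$, and (3.12) yields $x_1^{(i+1)}\le x_1^{(i)}/2$.

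It follows that $x^{(i)}\to0$. The passages through $Q$ therefore come arbitrarily close to the origin, which proves assertion 3. ∎

### 3.3. A polynomial vector field

*Proof of Theorem 3.1.* Let $f_\mu$, $|\mu|\le\mu_0$, be the family from Proposition 3.4. Choose $R_0$ and $c$ such that $K:=\{|z|\le R_0\}$ contains $Q$ and $z\cdot f_\mu(z)\le-2c|z|^2$ for $|z|\ge R_0$.

**Step 1: approximation.** For $j\ge1$ choose a polynomial map $P_j(z,\mu)$ whose $C^j$-distance from $f_\mu(z)$ on $\{|z|\le R_0+3,\ |\mu|\le\mu_0\}$ is less than $2^{-j^2}$. By approximating more closely and correcting the terms of degree at most one in $z$, we also arrange $P_j(0,\mu)=0$ and $D_zP_j(0,\mu)=A$. Put
$$q_j(z,\mu):=P_j(z,\mu)-\Big(\frac{|z|}{R_0+2}\Big)^{2n_j}z.$$
For a sufficiently large integer $n_j$, the $C^j$-distance of $q_j$ from $f_\mu$ is still less than $2^{-j^2}$ for $|z|\le R_0+1$, and the added term dominates $P_j$ for $|z|\ge R_0+3$. This term points inward everywhere. Hence $q_j(\cdot,\mu)$ satisfies (3.1) for all large $j$.

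We place these approximations in one smooth family, as in the special curve lemma of [6]. Take a smooth $\psi$ supported in $(3/4,5/4)$ with $\psi(1)=1$, and put
$$f_{\nu,\mu}:=f_\mu+\sum_{j\ge1}\psi(2^j\nu)\big(q_j(\cdot,\mu)-f_\mu\big).$$
For $|z|<R_0+1$ and $j\ge k$, derivatives of order $k$ of the $j$-th term are $O(2^{jk-j^2})$. So the family is smooth in $(z,\nu,\mu)$ there. It equals $f_\mu$ at $\nu=0$ and $q_j(\cdot,\mu)$ at $\nu=2^{-j}$.

**Step 2: linearization.** Rational independence excludes resonances. Theorem 2.3 therefore gives a $C^5$ family of local linearizations $H_{\nu,\mu}$. Since $f_{0,\mu}$ is already linear near $0$, we may replace $H_{\nu,\mu}$ by $H_{0,\mu}^{-1}\circ H_{\nu,\mu}$ and assume $H_{0,\mu}=\mathrm{id}$.

Multiply $H_{\nu,\mu}-\mathrm{id}$ by a fixed cutoff which equals $1$ near $0$ and has small support inside $Q$. For small parameters this gives global diffeomorphisms, still denoted by $H_{\nu,\mu}$, which linearize on a fixed neighborhood of $0$.

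Choose a small $\delta>0$ and let $D:=\operatorname{diag}(\delta,\delta^\rho,\delta^\kappa)$. Let $\tilde f_{\nu,\mu}$ be the image of $f_{\nu,\mu}$ under $D^{-1}H_{\nu,\mu}$. These fields equal $Az$ near $Q$ and are $C^4$ in $(z,\nu,\mu)$ near $D^{-1}K$.

For $\nu=0$, this change of coordinates merely replaces $Q$ by the smaller cylinder $DQ$. Following the linear flow between the two cylinders gives the transition map
$$\tilde G_{0,\mu}(a,b)=\operatorname{diag}(\delta^{-2},\delta^{-2\rho})\,T_\mu\big(G(a,\delta^{2\kappa}b)\big).$$
Positive diagonal scalings preserve (3.5) and the property of being captured. Hence $\tilde f_{0,0}$ satisfies the hypotheses of Proposition 3.3 on $D^{-1}K$.

**Step 3: restoring the loop.** For small parameters, the transition map $\tilde G_{\nu,\mu}$ along the unperturbed arc is defined. The map
$$\Psi(\nu,\mu):=\big(\tilde G_{\nu,\mu}(0),\ \partial_a(\tilde G_{\nu,\mu})_2(0)\big)\in\mathbb R^3$$
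is $C^1$, and
$$\Psi(0,\mu)=\big(\delta^{-2}\mu_1,\ \delta^{-2\rho}\mu_2,\ \delta^{-2\rho}\lambda\sigma'(0)\mu_3\big).$$
The implicit function theorem gives $\mu(\nu)$ with $\Psi(\nu,\mu(\nu))=0$ and $\mu(\nu)\to0$ as $\nu\to0$. The strict inequalities in (3.5) persist, so $\tilde f_{\nu,\mu(\nu)}$ has a cusp loop. Proposition 3.3 applies to it for small $\nu$.

Take $\nu=2^{-j}$ with $j$ large, and let $f:=q_j(\cdot,\mu(2^{-j}))$. This field is polynomial. The change of coordinates is bi-Lipschitz, fixes $0$ and maps $K$ onto $D^{-1}K$. So the estimate of Proposition 3.3 holds for $f$ on $K$, with a new constant. By (3.1), every trajectory reaches $K$ within time $C\log(2+|z|)$. This proves (3.2).

**Step 4: the remaining assertions.** Let $|z|\le R$, $M:=L+\log(2+R)$ and $T:=kM$. The function $v\mapsto v\log(2+T/v)$ is increasing, so (3.2) gives
$$N(z,\varepsilon,T)\le CM\big(1+\log(2+k)\big)<T$$
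for a sufficiently large constant $k$. This proves assertion 1.

Before the trajectory reaches $K$ we have $|\phi(t,z)|\le e^{-ct}|z|$. For $z\in K$, forward invariance of $K$ and (3.2) give
$$\int_0^T|\phi(t,z)|\,dt\le R_0\int_0^1N(z,\varepsilon,T)\,d\varepsilon\le C\log(2+T).$$
This proves assertion 2.

If $P$ is an invariant probability measure, then $P(|z|>\varepsilon)=\int T^{-1}N(z,\varepsilon,T)\,dP(z)$ for every $T>0$. The right-hand side tends to zero by dominated convergence, which proves assertion 3. ∎

## 4. Lower bounds

The dependence of $\tau$ on $\varepsilon$ in Theorem 3.1 cannot be improved. For any system (2.1) we have $|f(z)|\le C|z|$ on the unit ball, and hence $\tau(\varepsilon,1)\ge C^{-1}\log(1/\varepsilon)$. The dimension and the dependence on $T$ are also optimal.

**Theorem 4.1.** *Let the origin of (2.1) be globally weakly attractive.*

1. *If the origin is hyperbolic, then $u$ is even and $u<n$. In particular, for $n\le2$ it is then UGAS.*
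2. *If $u\ge1$, then there is $\varepsilon>0$ such that*
$$\liminf_{T\to\infty}\frac{N(z,\varepsilon,T)}{\log T}>0\qquad\text{for Lebesgue almost every }z.$$

*Proof.* 1. If $u=n$, then $f$ points strictly outward on a small ellipsoid around $0$. This contradicts weak attractivity.

For the parity we use the standard degree argument. By Proposition 2.2, there are an open ball $B$ centered at $0$ and $T>0$ with $\phi(T,\overline B)\subset B$. A fixed point of $\phi(T,\cdot)$ has a compact orbit, so weak attractivity forces it to be $0$. Therefore
$$1=\deg(\mathrm{id}-\phi(T,\cdot),B,0)=\operatorname{sign}\det\big(I-e^{TDf(0)}\big)=(-1)^u.$$
For $n\le2$ we conclude that $u=0$. The origin is then stable, and Proposition 2.2 gives UGAS.

2\. Put $J:=Df(0)$. Let $E^+$ and $E^-$ be its spectral subspaces for eigenvalues with positive and nonpositive real parts, respectively. Choose $\gamma>0$ and an inner product in which these subspaces are orthogonal and
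$$\langle Jv,v\rangle\ge4\gamma|v|^2\ \text{ on }E^+,\qquad\langle Jw,w\rangle\le\gamma|w|^2\ \text{ on }E^-.$$
It suffices to prove the claim in this norm. Choose $\varepsilon$ such that $\|Df(z)-J\|\le\gamma$ for $|z|\le2\varepsilon$. Let $W_t$ be the set of points whose trajectories stay in this ball during $[0,t]$.

Write the difference of two such trajectories as $v+w\in E^+\oplus E^-$. Then
$$\frac d{dt}\big(|v|^2-|w|^2\big)\ge6\gamma|v|^2-4\gamma|w|^2\ge4\gamma\big(|v|^2-|w|^2\big).$$
If $w(0)=0$, it follows that $|v(0)|\le4\varepsilon e^{-2\gamma t}$. So $W_t$ meets each translate of $E^+$ in a set of at most this diameter. Fubini's theorem gives $\operatorname{vol}W_t\le Ce^{-2\gamma t}$.

Fix a ball $B$. By Proposition 2.2, trajectories from $B$ stay in a compact set, on which $|f|$ and $|\operatorname{div}f|$ are bounded by some $M$. Liouville's formula gives
$$\operatorname{vol}\{z\in B:\phi(j,z)\in W_{kj}\}\le Ce^{(M-2\gamma k)j}.$$
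Fix an integer $k>M/(2\gamma)$. By the Borel–Cantelli lemma, for almost every $z\in B$ and all large integers $j$ there is $t_j\in[j,(k+1)j]$ with $|\phi(t_j,z)|>2\varepsilon$.

Then $|\phi(t,z)|>\varepsilon$ on $[t_j,t_j+\varepsilon/M]$. For $j=(k+2)^i$ with $i$ large these intervals are disjoint. Hence $N(z,\varepsilon,T)\ge c\log T$ for large $T$. Since $B$ was arbitrary, the claim follows. ∎

## 5. Consequences

### 5.1. A sharp integral criterion

**Corollary 5.1.** *Let the origin of (2.1) be hyperbolic. Suppose that for some $\alpha\in\mathcal K$ and every $z$,*
$$\liminf_{T\to\infty}\frac1{\log T}\int_0^T\alpha(|\phi(t,z)|)\,dt=0.\tag{5.1}$$
*Then the origin is UGAS.*

*The conclusion fails if (5.1) is replaced by a bound $O(\log T)$ on the integral, even if this bound is uniform on bounded sets, $n=3$, $f$ is polynomial and $\alpha(s)=s$.*

*Proof.* Condition (5.1) implies global weak attractivity. The integral is at least $\alpha(\varepsilon)N(z,\varepsilon,T)$, so Theorem 4.1 gives $u=0$. By hyperbolicity the origin is stable, and Proposition 2.2 applies. The second statement follows from assertion 2 of Theorem 3.1. ∎

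### 5.2. Other dimensions

**Corollary 5.2.** *Let $u$ be even and $u\le2n/3$. Then there is a polynomial system (2.1) whose origin is hyperbolic with unstable dimension $u$, which satisfies (3.2), and which is uniformly globally weakly attractive. In particular, global weak attractivity implies UGAS for all systems (2.1) with hyperbolic origin if and only if $n\le2$.*

*Proof.* Take the direct product of $u/2$ copies of the system from Theorem 3.1 and $n-3u/2$ copies of the scalar equation $\dot z=-z$. If the state has norm greater than $\varepsilon$, then one of its factors has norm greater than $\varepsilon/n$. Adding the bounds for the factors gives (3.2). Uniform weak attractivity follows as in Step 4 of Section 3.3. The last statement follows by taking $u=2$ and using Theorem 4.1. ∎

## 6. Conclusions

For forward complete ODEs, global weak attractivity of an equilibrium gives practical UGAS. From dimension three on, this cannot be improved to UGAS by assuming hyperbolicity, polynomial dynamics and logarithmic hitting times, even all together. For hyperbolic equilibria, stability is forced once every trajectory spends time $o(\log T)$ outside each neighborhood, and this threshold is sharp.

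Our proof gives no bound on the degree of the polynomial. The possible unstable dimensions are determined for $n\le4$ and $n=6$. We do not know whether even values with $2n/3<u<n$ occur. The first such case is $n=5$, $u=4$.
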